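\documentclass[onecolumn]{revtex4}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}

\newtheorem{proposition}{Proposition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\Es}{\mathrm{Err}_{\mathrm{sm}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\pr}[1]{|#1\rangle\langle #1|}

\begin{document}
\title{Attainment of the Quantum Chernoff Bound with a Split Sample}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the discrimination of $r$ quantum states when the $n$ available copies are divided between two laboratories which can exchange only classical messages. The known detectors attaining the multiple quantum Chernoff bound (MQCB) for general mixed states measure all copies jointly. We show that for any two states the two laboratories attain the bound as well, by a dialogue whose length in bits may grow arbitrarily slowly with $n$. The same holds for $r$ states if no state has two neighbors at Chernoff distance less than four times the MQCB. In contrast, one-way communication misses the bound for every noncommuting pair of faithful states, and there is a pair for which three laboratories miss it with unlimited classical communication.
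\end{abstract}
\maketitle

\section{Introduction and main result}

Let $\Sigma=\{\rho_1,\ldots,\rho_r\}$, $r\geq2$, be a set of distinct density matrices on $\mathbb{C}^d$, and suppose that $n$ copies of one of them are given. A \textsl{detector} is a positive operator valued measure (POVM) $E=\{E_1,\ldots,E_r\}$ on $(\mathbb{C}^d)^{\otimes n}$, where outcome $i$ is read as a decision for $\rho_i$. Under the uniform prior its error probability is
\[
\Err_n(E)=\frac1r\sum_{i=1}^r\tr\left[\rho_i^{\otimes n}(\one-E_i)\right].
\]
The pairwise \textsl{quantum Chernoff distances} and the \textsl{multiple quantum Chernoff bound} (MQCB) are
\[
\xi_{ij}:=-\log\min_{0\leq s\leq1}\tr\left[\rho_i^{s}\rho_j^{1-s}\right],\qquad \xi:=\min_{i<j}\xi_{ij},
\]
where $\rho^0$ denotes the support projection of $\rho$. We have $\xi>0$, and we exclude the trivial case $\xi=\infty$ of mutually orthogonal states. For unrestricted detectors the best rate of decay of the error is known.

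\begin{proposition}\label{prop:known}
a) Every sequence of detectors $E_{(n)}$ satisfies $\limsup_{n}-\frac1n\log\Err_n(E_{(n)})\leq\xi$.\newline
b) There is a sequence of detectors with
\begin{equation}
\lim_{n\to\infty}-\frac1n\log\Err_n(E_{(n)})=\xi.\label{attain}
\end{equation}
\end{proposition}

The case $r=2$ is due to \cite{Aud}, \cite{NSz}, see also \cite{ANSV}. For general $r$, part a) was shown in \cite{NSz2} and part b) by Li \cite{Li}, after partial results in \cite{mult}, \cite{Nu}, \cite{AM}. Dimension-free bounds have since been found by Cheng and Liu \cite{CL}, and with the optimal constant by Lee and Lami \cite{LL}. All these detectors act on the $n$ copies jointly.

Our starting point is the detector of Nussbaum \cite{Nu}, which achieves (\ref{attain}) when one pair of states is at least six times closer than any other pair. It splits the sample into two blocks, $n=n_1+n_2$. The POVM elements for the states outside the closest pair are tensor products of measurements on the blocks. The closest pair, which determines the exponent, is resolved by the Holevo-Helstrom test on the undivided sample. We ask whether this last step is needed: \textsl{can the bound be attained if the two blocks are never brought together?}

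Accordingly, let laboratory A hold $n_1$ copies and laboratory B the other $n_2$. An \textsl{LOCC detector} (local operations and classical communication) is a finite protocol. In each step one laboratory performs a measurement on its whole block, chosen in the light of the earlier outcomes, announces the outcome and keeps the resulting quantum system. The decision is a function of the outcomes. The detector is \textsl{one-way} if A measures once and then B measures once, with no limit on the number of outcomes. LOCC detectors for three laboratories are defined in the same way.

Earlier work on this kind of restriction has mostly treated each copy as a separate party. Such measurements attain the binary bound if one state is pure \cite{Cal08}. For mixed states, repeating a fixed measurement generally does not \cite{Cal08}, one-way adaptivity does not improve on it \cite{Hay}, and numerical results in \cite{Cal10} indicate a gap for any number of rounds. As to two parties, LOCC is optimal for any two pure states \cite{Vir}, but it loses in the exponent for certain correlated mixed states \cite{MW}. Advantages of two-way over one-way communication were exhibited in \cite{CH} for a single copy, and in \cite{HO} for testing an entangled pure state against white noise. Stein's exponent under limited communication is studied in \cite{SHCB}. None of these results settles the question above.

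\medskip
\textbf{Theorem.} \emph{a) Assume that for each $i$ there is at most one $j\neq i$ with $\xi_{ij}<4\xi$. Then for any division of the $n$ copies between two laboratories and any sequence $m_n\to\infty$, there are LOCC detectors $E_{(n)}$ which communicate at most $m_n$ bits and satisfy (\ref{attain}).}

\emph{b) Assume that $n_1/n\to w\in(0,1)$, and that some pair with $\xi_{ij}=\xi$ consists of faithful (full rank) states which do not commute. Then there is $\delta>0$ such that every sequence of one-way detectors satisfies}
\begin{equation}
\limsup_{n\to\infty}-\frac1n\log\Err_n(E_{(n)})\leq\xi-\delta.\label{gap}
\end{equation}

\emph{c) There are two faithful states on $\mathbb{C}^3$ and $\delta>0$ such that (\ref{gap}) holds for every sequence of LOCC detectors for three laboratories holding $n/3$ copies each.}
\medskip

The assumption in a) is void for $r=2$, so two laboratories attain the quantum Chernoff bound for every pair of states. It also holds for all ensembles covered by the theorem of \cite{Nu}. Commuting states can be measured in a common eigenbasis, so by b) one-way communication suffices for a faithful pair exactly when the pair commutes.

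\section{Proof of the Theorem}

Throughout, $\Es:=r\,\Err_n$ denotes the sum of the individual error probabilities. Part a) rests on a bound for two arbitrary product states. Fix $s\in(0,1)$ and put $\tau:=\max(s,1-s)<1$. For a pair $a=(a_1,a_2)$ of positive operators write
\[
q(a):=\tr\left[a_1^{s}a_2^{1-s}\right],\qquad KaK:=(Ka_1K,Ka_2K).
\]

\begin{proposition}\label{prop:oneshot}
Let $a=(a_1,a_2)$ and $b=(b_1,b_2)$ be pairs of states in laboratories A and B, and let $D$ be the dimension of the joint system. For any integers $M\geq2$, $N\geq1$ and reals $L>1$, $h>0$, there is an LOCC detector for $\{a_1\otimes b_1,a_2\otimes b_2\}$ which communicates at most $MN$ bits and has
\begin{equation}
\Es\leq NL^2\left(Me^{h}\right)^N q(a)q(b)+2N\exp\left(-h\tau^{2-M}\right)+D\,(4/L)^{N/2}.\label{oneshot}
\end{equation}
\end{proposition}

Following \cite{mult}, \cite{Li}, \cite{CL}, we will test spectral subspaces of the hypotheses, beginning with the largest eigenvalues. For a product state, this means asking whether the system lies in the range of a product projection $P_A\otimes P_B$. Measuring $P_A$ and $P_B$ separately would disturb the states too much, so the laboratories approach the answer by alternating weak measurements. The scheme resembles the classical protocol of \cite{BGPW} for computing the AND of two bits while revealing little about them. The disturbance is controlled by the following inequalities.

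\medskip
\textbf{Lemma.} \textit{Let $a_1,a_2\geq0$ and $\theta>0$. Let $P$ be the spectral projection of $a_1$ for $[\theta,\infty)$, and put $R=\one-P$ and $K_u=P+\sqrt{u}\,R$ for $0<u\leq1$. Then}
\begin{align}
q(RaR)&\leq q(a),\label{remove}\\
q(K_uaK_u)&\leq u^{-s}q(a).\label{filter}
\end{align}

\begin{proof}
We use Hansen's inequality \cite{Han}: $Cx^{1-s}C\leq(CxC)^{1-s}$ for $x\geq0$ and a self-adjoint contraction $C$. It shows that
\[
\Delta:=(Ra_2R)^{1-s}-Ra_2^{1-s}R\geq0.
\]
The operator $Ra_2R$ has the same eigenvalues as $a_2^{1/2}Ra_2^{1/2}\leq a_2$. Hence $\tr[(Ra_2R)^{1-s}]\leq\tr[a_2^{1-s}]$, which means $\tr[\Delta]\leq\tr[Pa_2^{1-s}]$. Since $(Ra_1R)^s=Ra_1^s\leq\theta^s\one$ and $\theta^sP\leq Pa_1^s$,
\begin{align*}
q(RaR)&=\tr\left[Ra_1^sa_2^{1-s}\right]+\tr\left[Ra_1^s\Delta\right]\\
&\leq\tr\left[Ra_1^sa_2^{1-s}\right]+\theta^s\,\tr\left[Pa_2^{1-s}\right]\leq q(a).
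\end{align*}
For (\ref{filter}), apply Hansen's inequality with $C=\sqrt u\,K_u^{-1}$ and $x=K_ua_2K_u$, so that $CxC=ua_2$. This gives
\[
(K_ua_2K_u)^{1-s}\leq u^{-s}K_ua_2^{1-s}K_u.
\]
As $K_u\leq\one$ commutes with $a_1$, we obtain $q(K_uaK_u)\leq u^{-s}\,\tr[K_u^{2+2s}a_1^sa_2^{1-s}]\leq u^{-s}q(a)$.
\end{proof}

\medskip
\begin{proof}[Proof of Proposition \ref{prop:oneshot}]
After any sequence of outcomes, the unnormalized state under hypothesis $i$ is again a product, with factors known to both laboratories. We still denote it by $a_i\otimes b_i$ and call $(a,b)$ the current \textsl{position}. To a position we attach the numbers
\[
p_i:=\tr[a_i]\,\tr[b_i],\qquad\Phi:=q(a)q(b),\qquad\Gamma:=\left(\|a_1\|\,\|b_1\|\,\|a_2\|\,\|b_2\|\right)^{1/2},
\]
where $\|\cdot\|$ is the operator norm. Here $p_i$ is the probability of reaching the position under hypothesis $i$. If $\Gamma=0$, then some $p_i$ vanishes and we stop without error. Set
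\[
u_{-1}=u_0=1,\qquad u_k=\exp\left(-h\tau^{1-k}\right),\quad k=1,\ldots,M.
\]

The protocol consists of at most $N$ \textsl{phases}. We describe a phase starting from a position with $\|a_1\|\|b_1\|\geq\|a_2\|\|b_2\|>0$. In the opposite case one exchanges the indices $1,2$ and replaces $s$ by $1-s$, which leaves $\Phi$, $\Gamma$ and $\tau$ unchanged. Let $P_A$ be the spectral projection of $a_1$ for $[\|a_1\|/L,\infty)$, and $P_B$ that of $b_1$ for $[\|b_1\|/L,\infty)$. These stay fixed during the phase.

In step $k=1,\ldots,M$, laboratory A acts if $k$ is odd and B acts if $k$ is even. With $P$ its own projection and $R=\one-P$, the acting laboratory performs the measurement with the two Kraus operators
\[
P+\sqrt{u_k/u_{k-2}}\;R\quad\text{(continue)},\qquad\sqrt{1-u_k/u_{k-2}}\;R\quad\text{(exit)},
\]
and announces the outcome, which takes one bit. An exit ends the phase, and the next phase starts from the resulting position. If all $M$ steps pass without an exit, the protocol stops and decides for hypothesis 1. If the $N$-th phase ends in an exit, we decide for the hypothesis with the larger $p_i$.

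Consider an exit in step $k$. Since the start of the phase, the acting laboratory has applied in total the operator $\sqrt{u_{k-2}-u_k}\,R$, and the other laboratory has applied its operator $K_{u_{k-1}}$. Let $\Phi_k,\Gamma_k$ refer to the new position. By the Lemma and the homogeneity of $q$,
\[
\Phi_k\leq(u_{k-2}-u_k)\,u_{k-1}^{-\tau}\,\Phi.
\]
The product $u_{k-2}u_{k-1}^{-\tau}$ equals $e^{\tau h}$ for $k=2$ and equals $1$ for all other $k$. Moreover, $R$ reduces the norm of the acting laboratory's first operator by a factor of at least $L$, and contractions do not increase the other norms. Hence $\Gamma_k\leq(u_{k-2}-u_k)L^{-1/2}\Gamma$. Summing over $k$ we find
\begin{equation}
\sum_{k=1}^M\Phi_k\leq Me^h\,\Phi,\qquad\sum_{k=1}^M\Gamma_k\leq2L^{-1/2}\,\Gamma.\label{recursion}
\end{equation}

Next consider a phase without an exit. The POVM element of this event is at most $P_A\otimes P_B+u_{M-1}\one$. Furthermore
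\[
\tr[a_2P_A]\leq\|a_2\|^s\,\tr\left[a_2^{1-s}P_A\right]\leq\left(L\|a_2\|/\|a_1\|\right)^sq(a),
\]
and likewise for B. Since $\|a_2\|\|b_2\|\leq\|a_1\|\|b_1\|$, the contribution of this event to $\Es$ is at most
\begin{equation}
\tr[a_2P_A]\,\tr[b_2P_B]+u_{M-1}p_2\leq L^2\Phi+u_{M-1}(p_1+p_2).\label{noexit}
\end{equation}

Now sum over the positions reached after exactly $j$ exits. By (\ref{recursion}), the sum of $\Phi$ is at most $(Me^h)^j$ times the initial value, while the sum of $p_1+p_2$ is at most $2$. Thus (\ref{noexit}) for $j=0,\ldots,N-1$ gives the first two terms of (\ref{oneshot}). A position reached after $N$ exits contributes $\min(p_1,p_2)\leq\sqrt{p_1p_2}\leq D\Gamma$. Initially $\Gamma\leq1$, so (\ref{recursion}) gives the third term.
\end{proof}

\medskip
\begin{proof}[Proof of part a)]
By Proposition \ref{prop:known} a), only an upper bound on the error is needed. First let $r=2$ and $\varphi(t):=\tr[\rho_1^t\rho_2^{1-t}]$. If $\varphi$ is minimal at $t=0$, each laboratory measures the support projection of its tensor power of $\rho_1$, and $\rho_1$ is accepted when both results are positive. Then $\Es=\varphi(0)^n=e^{-n\xi}$. The case $t=1$ is symmetric.

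Otherwise $\varphi(s)=e^{-\xi}$ for some $s\in(0,1)$. We apply Proposition \ref{prop:oneshot} to $a_i=\rho_i^{\otimes n_1}$, $b_i=\rho_i^{\otimes n_2}$, for which $q(a)q(b)=e^{-n\xi}$ and $D=d^n$. Given $N$, choose
\[
\gamma=2(\xi+\log d),\qquad L=4e^{n\gamma/N},\qquad h=n/N^2,
\]
and let $M\geq2$ be the least integer with $\tau^{2-M}\geq N^2\xi$. The last two terms of (\ref{oneshot}) then add up to at most $(2N+1)e^{-n\xi}$, so that
\begin{equation}
\Es\leq19\,NM^N\exp\left(-n\xi+\frac{(2\gamma+1)n}{N}\right).\label{rate}
\end{equation}
The number of bits is at most $MN=O(N\log N)$, independently of $n$. Letting $N$ tend to infinity slowly enough with $n$ proves a) for $r=2$.

For general $r$, the assumption lets us partition $\{1,\ldots,r\}$ into classes $S$ of size one or two, such that $\xi_{ij}\geq4\xi$ whenever $i,j$ lie in different classes. We may assume $n_1\geq n/2$. Put $a_i=\rho_i^{\otimes n_1}$ and $\Omega_S=\sum_{i\in S}a_i$. By a theorem of Barnum and Knill \cite{BK}, valid for any finite family of positive operators $\Omega_S$, there is a POVM $\{G_S\}$ with
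\begin{equation}
\sum_S\tr\left[\Omega_S(\one-G_S)\right]\leq\sum_{S\neq S'}\left\|\Omega_S^{1/2}\Omega_{S'}^{1/2}\right\|_1.\label{BK}
\end{equation}
Each trace norm on the right equals that of the block matrix $(a_i^{1/2}a_j^{1/2})_{i\in S,j\in S'}$, and so is at most the sum of the trace norms of the blocks. As in \cite{ANSV}, H\"older's inequality gives for $0<t<1$
\[
\left\|a_i^{1/2}a_j^{1/2}\right\|_1\leq\left\|a_i^{(1-t)/2}\right\|_{2/(1-t)}\left\|a_i^{t/2}a_j^{(1-t)/2}\right\|_2\left\|a_j^{t/2}\right\|_{2/t}=\left(\tr\left[a_i^ta_j^{1-t}\right]\right)^{1/2}.
\]
Thus each block has trace norm at most $e^{-n_1\xi_{ij}/2}\leq e^{-n\xi}$, and (\ref{BK}) is at most $r^2e^{-n\xi}$.

Laboratory A first measures with Kraus operators $G_S^{1/2}$ and announces $S$, using at most $\lceil\log_2r\rceil$ bits. If $S$ has one element, that is the decision. If it has two, the laboratories run the binary protocol for this pair as though the states were undisturbed. The error is estimated as in the Lemma of \cite{Nu}. For $i\in S$ write $\sigma=\rho_i^{\otimes n}$ and $G=G_S\otimes\one$. Let $F$ be the POVM element with which the binary protocol rejects $i$, or $F=0$ if $S=\{i\}$. Since $(\one-G^{1/2})^2\leq\one-G$,
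\[
\left\|F^{1/2}G^{1/2}\sigma^{1/2}\right\|_2^2\leq2\left\|F^{1/2}\sigma^{1/2}\right\|_2^2+2\left\|(\one-G^{1/2})\sigma^{1/2}\right\|_2^2\leq2\,\tr[\sigma F]+2\,\tr[\sigma(\one-G)].
\]
The error probability under $\rho_i$ is therefore at most $2\,\tr[\sigma F]+3\,\tr[\sigma(\one-G)]\leq e^{-n\xi+o(n)}$.
\end{proof}

\medskip
\begin{proof}[Proof of part b)]
Merging outcomes turns a one-way detector for $\Sigma$ into one for the given pair without increasing $\Es$, so we may take $r=2$. Since the states are faithful, $\varphi(0)=\varphi(1)=1$, and $\varphi(s)=e^{-\xi}<1$ for some $s\in(0,1)$. We will find many pairs of nearly orthogonal vectors inside the states of A, and show that no measurement of such a pair leaves B with an easy enough problem.

For $\alpha,\beta\geq0$ define
\[
H_m(\alpha,\beta):=\min_{0\leq F\leq\one}\left\{\alpha\,\tr\left[\rho_1^{\otimes m}(\one-F)\right]+\beta\,\tr\left[\rho_2^{\otimes m}F\right]\right\}.
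\]
This function of $(\alpha,\beta)$ is nondecreasing, homogeneous and superadditive. From spectral decompositions $\rho_1=\sum_k\lambda_k\pr{x_k}$, $\rho_2=\sum_l\mu_l\pr{y_l}$ form the distributions $\pi_1(k,l)=\lambda_k|\langle x_k|y_l\rangle|^2$ and $\pi_2(k,l)=\mu_l|\langle x_k|y_l\rangle|^2$. With $\kappa=\max_{k,l}|\log(\lambda_k/\mu_l)|$ we have for $\alpha,\beta>0$
\begin{equation}
2H_m(\alpha,\beta)\geq\sum\min\left(\alpha\pi_1^{\otimes m},\beta\pi_2^{\otimes m}\right)\geq e^{-\kappa\sqrt m}\min_{0\leq t\leq1}\alpha^t\beta^{1-t}\varphi(t)^m.\label{NS}
\end{equation}
The first inequality is that of Nussbaum and Szko\l a \cite{NSz}, \cite{ANSV}. The second is the usual change of measure. Let $t$ be a minimizer, let $Y=\log(\alpha\pi_1^{\otimes m}/\beta\pi_2^{\otimes m})$, and take expectations under $(\pi_1^t\pi_2^{1-t}/\varphi(t))^{\otimes m}$. The middle term of (\ref{NS}) equals
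\[
\alpha^t\beta^{1-t}\varphi(t)^m\;\mathbb{E}\exp\left(-\max\{tY,(t-1)Y\}\right).
\]
The mean $\mathbb{E}Y$ is the logarithmic derivative of the minimized function. It is zero if $0<t<1$, nonnegative if $t=0$, and nonpositive if $t=1$. In all cases $\max\{tY,(t-1)Y\}\leq|Y-\mathbb{E}Y|$. Since $\mathrm{Var}\,Y\leq\kappa^2m$, Jensen's inequality gives (\ref{NS}).

Noncommutativity enters through $U=\rho_1^{s/2}$ and $V=\rho_2^{(1-s)/2}$. We have
\[
\tr\left[(UV)^2\right]=\tr\left[U^2V^2\right]-\tfrac12\|UV-VU\|_2^2=e^{-\xi-3g}
\]
for some $g>0$. Put $\Lambda=e^{gn_1}$, $\epsilon=\frac12e^{-n_2\xi-\kappa\sqrt n}$ and
\[
\eta:=\min_{0\leq t\leq1}\left\{\tfrac12gw\min(t,1-t)+\left(\xi+\log\varphi(t)\right)\right\}.
\]
The two summands are continuous, nonnegative and have no common zero, so $\eta>0$. For large $n$ we have $n_1\geq wn_2/2$, and (\ref{NS}) yields for all $\alpha,\beta\geq0$
\begin{equation}
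H_{n_2}(\alpha,\beta)\geq
\begin{cases}
\epsilon\min(\alpha,\beta)&\text{always},\\
e^{\eta n_2}\epsilon\min(\alpha,\beta)&\text{if }\max(\alpha,\beta)>\Lambda\min(\alpha,\beta).
\end{cases}\label{Bob}
\end{equation}

We turn to A. For $m=n_1$ and $\alpha=\beta=1$, the middle term of (\ref{NS}) is a sum of at most $(n+1)^{2d}$ terms $\min(\lambda,\mu)\tr[PQ]$. Here $\lambda,\mu$ are eigenvalues of $\rho_1^{\otimes n_1},\rho_2^{\otimes n_1}$ with eigenprojections $P,Q$. Take the largest term, set $\theta=\min(\lambda,\mu)$, and write a singular value decomposition $PQ=\sum_k\sqrt{c_k}\,|e_k\rangle\langle f_k|$ with $c_k>0$. Then
\[
\theta\sum_kc_k\geq e^{-n_1\xi-O(\sqrt n)},\qquad\theta\sum_kc_k^2\leq\lambda^s\mu^{1-s}\,\tr\left[(PQ)^2\right]\leq e^{-n_1\xi}\Lambda^{-3}.
\]
The last step uses $\lambda^{s/2}P\leq U^{\otimes n_1}$ and $\mu^{(1-s)/2}Q\leq V^{\otimes n_1}$, together with the fact that $\tr[(XX')^2]$ is nondecreasing in each of $X,X'\geq0$. The terms with $c_k>\Lambda^{-2}$ thus contribute at most $e^{-n_1\xi}/\Lambda$ to $\theta\sum_kc_k$, whence
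\begin{equation}
\theta\sum_{k:\,c_k\leq\Lambda^{-2}}c_k\geq e^{-n_1\xi-O(\sqrt n)}.\label{small}
\end{equation}
The $e_k$ are orthonormal in the range of $P$ and the $f_k$ in that of $Q$. Hence $\langle e_k|f_k\rangle=\sqrt{c_k}$, $\rho_1^{\otimes n_1}\geq\theta\sum_k\pr{e_k}$ and $\rho_2^{\otimes n_1}\geq\theta\sum_k\pr{f_k}$.

Let $\{G_x\}$ be the POVM of A in a one-way detector. With $\alpha_{kx}=\langle e_k|G_x|e_k\rangle$ and $\beta_{kx}=\langle f_k|G_x|f_k\rangle$,
\begin{equation}
\Es\geq\sum_xH_{n_2}\left(\tr[\rho_1^{\otimes n_1}G_x],\tr[\rho_2^{\otimes n_1}G_x]\right)\geq\theta\sum_k\sum_xH_{n_2}(\alpha_{kx},\beta_{kx}).\label{split}
\end{equation}
Fix $k$ with $c_k\leq\Lambda^{-2}$. Let $S_2$ be the sum of $\min(\alpha_{kx},\beta_{kx})$ over the $x$ to which the second line of (\ref{Bob}) applies, and $S_1$ the sum over the other $x$. Since $\sum_x\max(\alpha_{kx},\beta_{kx})\leq2$, the Cauchy-Schwarz inequality gives
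\[
\sqrt{c_k}\leq\sum_x\sqrt{\alpha_{kx}\beta_{kx}}\leq\sqrt\Lambda\,S_1+\sqrt{2S_2}.
\]
So either $S_1\geq\frac12\sqrt{c_k/\Lambda}\geq\frac12\sqrt\Lambda\,c_k$ or $S_2\geq c_k/8$. In both cases
\[
\sum_xH_{n_2}(\alpha_{kx},\beta_{kx})\geq\epsilon\left(S_1+e^{\eta n_2}S_2\right)\geq\frac{\epsilon c_k}{8}\min\left(\sqrt\Lambda,\,e^{\eta n_2}\right).
\]
Together with (\ref{small}) and (\ref{split}), this proves (\ref{gap}) with $\delta=\min\{gw/2,\,\eta(1-w)\}$.
\end{proof}

\medskip
\begin{proof}[Proof of part c)]
Let $x_1,x_2,x_3$ be an orthonormal basis of $\mathbb{C}^3$ and fix $0<t<1/64$. With $Z=1+t^6$ and $y=t^{5/2}x_1+\sqrt{1-t^5}\,x_2$, define two states by
\[
Z\rho_1=\pr{x_1}+t^6\pr{x_2},\qquad Z\rho_2=t\pr{y}+(Z-t)\pr{x_3}.
\]
Then
\begin{equation}
e^{-\xi}\leq\tr\left[\rho_1^{5/6}\rho_2^{1/6}\right]=t^{1/6}(2-t^5)\,t^5/Z<t^5/Z.\label{example}
\end{equation}
We claim that for $n=3m$, every LOCC detector for three laboratories with $m$ copies each has
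\begin{equation}
\Es\geq\tfrac1{20}\left(t^5/Z\right)^n.\label{three}
\end{equation}
This implies c). Indeed, replacing $\rho_i$ by the faithful state $(1-\varepsilon)\rho_i+\varepsilon\one/3$ costs at most a factor $(1-\varepsilon)^n$ in (\ref{three}), while the trace in (\ref{example}) is continuous in $\varepsilon$.

To prove the claim, put $T=t^m$, $e=x_1^{\otimes m}$, $f=y^{\otimes m}$ and $\sigma_i=Z^n\rho_i^{\otimes n}$, and abbreviate $e\otimes e\otimes f$ by $eef$, and so on. We have $\langle e|f\rangle=T^{5/2}$. Since $Z\rho_1$ dominates both $\pr{x_1}$ and $t^6\pr{y}$,
\begin{equation}
\sigma_1\geq\pr{eee},\qquad\sigma_1\geq T^6\pr{eef},\qquad\sigma_2\geq T^3\pr{fff},\label{dominate}
\end{equation}
and the middle inequality also holds for $efe$ and $fee$.

Regard the protocol as a tree. Following the method of \cite{Ben}, we cut the tree where a suitable parameter first crosses a threshold. The event of reaching a node has a POVM element $X=X_1\otimes X_2\otimes X_3$, and only one factor changes from a node to its child. Let $W_0,W_1,W_2,W_3$ be the expectations of $X$ in the vectors $fff$, $fee$, $efe$, $eef$, let $W$ be their sum, and set
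\[
\nu:=\frac{|\langle eee|X|fff\rangle|}{T^{15/2}},\qquad v_j:=\frac{|\langle e|X_j|f\rangle|}{T^{5/2}\langle f|X_j|f\rangle}.
\]
If $\nu>0$, the $v_j$ are well defined and positive, and
\begin{equation}
W_0=\frac{\nu}{v_1v_2v_3},\qquad|\langle eef|X|fff\rangle|=\frac{T^5\nu}{v_3}.\label{identities}
\end{equation}
Call a node with $\nu>0$ \textsl{critical} if one of the ratios $v_1v_2/v_3$, $v_1v_3/v_2$, $v_2v_3/v_1$ is at least $1/T$. The root has $v_1=v_2=v_3=1$ and is not critical. At a noncritical node with $\nu>0$, multiplying two of the ratios shows that all $v_j<1/T$.

On each path from the root, stop at the first node which is critical, has $\nu=0$, or is a leaf. The elements $X$ of the stopping nodes add up to $\one$. Hence, summing over these nodes,
\begin{equation}
\sum\nu\geq1,\qquad\sum W=4.\label{sums}
\end{equation}
For a stopping node with $\nu>0$, write $X=X'+X''$, where $X'$ collects the leaves at or below it which decide for $\rho_2$, and $X''$ those which decide for $\rho_1$. Its contribution to $Z^n\Es$ is $\ell=\tr[\sigma_1X']+\tr[\sigma_2X'']$. We show that
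\begin{equation}
\ell\geq\tfrac14T^{15}\min\left(\nu,\nu^2/W\right).\label{node}
\end{equation}

Suppose first that the node is a noncritical leaf. If it decides for $\rho_1$, then $\ell\geq T^3W_0\geq T^6\nu$ by (\ref{dominate}) and (\ref{identities}). If it decides for $\rho_2$, then $\ell\geq\langle eee|X|eee\rangle\geq T^{15}\nu^2/W_0$ by the Cauchy-Schwarz inequality.

Suppose next that the node is critical. By symmetry let $v_3$ be the smallest of the $v_j$, so that $v_1v_2/v_3\geq1/T$. The parent is noncritical with $\nu>0$, and two of the $v_j$ are inherited from it, so $v_3<1/T$. By (\ref{identities}), one of $|\langle eef|X'|fff\rangle|$ and $|\langle eef|X''|fff\rangle|$ is at least $T^5\nu/(2v_3)$. In the respective cases, (\ref{dominate}) and the Cauchy-Schwarz inequality give
\begin{align*}
\ell&\geq T^6\langle eef|X'|eef\rangle\geq\frac{T^{16}\nu^2}{4v_3^2W_0}=\frac{T^{16}\nu}{4}\,\frac{v_1v_2}{v_3}\geq\frac{T^{15}\nu}{4},\\
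\ell&\geq T^3\langle fff|X''|fff\rangle\geq\frac{T^{13}\nu^2}{4v_3^2W_3}\geq\frac{T^{15}\nu^2}{4W}.
\end{align*}
This establishes (\ref{node}). Summing over the stopping nodes with $\nu>0$, and using the Cauchy-Schwarz inequality and (\ref{sums}), we obtain
\[
Z^n\Es\geq\frac{T^{15}}4\sum\frac{\nu^2}{\nu+W}\geq\frac{T^{15}}4\,\frac{\left(\sum\nu\right)^2}{\sum\nu+4}\geq\frac{T^{15}}{20}.
\]
As $T^{15}=t^{5n}$, this is (\ref{three}).
\end{proof}

\section{Conclusions}

For two states, and for the ensembles of \cite{Nu}, the optimal exponent does not require a joint measurement of the two blocks. By (\ref{rate}), a fixed number $m$ of bits already comes within $O(m^{-1}\log m)$ of it, whereas under the assumptions of b) a one-way message of any length leaves a fixed gap. The protocol works because the disturbance $u^{-s}$ in one laboratory is paid for by the factor $u$ in the exit probability of the other. A third laboratory would contribute a second factor $u^{-s}$, and part c) shows that no other protocol avoids a loss in general.

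Proposition \ref{prop:oneshot} does not require the two blocks to consist of copies of the same state. The proof of a) for $r=2$ therefore also shows that the LOCC Chernoff distance of Matthews and Winter \cite{MW} equals the unrestricted one for every pair of bipartite product states.

For $r\geq3$ we have not removed the assumption in a). Inequality (\ref{remove}) protects only those pairs which contain the state whose eigenspace is being tested, and the test may bring two other states closer together. Whether two laboratories attain the MQCB for every ensemble remains open.

\end{document}
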